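# Location of the Key Players of Linearized Power Networks under Red Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The key player of a power network is the node where a fluctuating injection degrades phase coherence the most. Its identity depends on the correlation time of the noise. We ask what the topology alone dictates about its location, for linearized lossless swing dynamics and the damping-weighted phase variance. We show that when the noise is *red*, meaning that its power spectrum is nonincreasing, a key player is never a cut node. In a radial network it is therefore a dead end. This holds for arbitrary inertia and damping if the network is tied to an infinite bus. For islanded networks it holds under a uniform inertia to damping ratio, and can fail otherwise. Along a radial feeder tied to an infinite bus, the variance increases across each line by less than twice its white noise increment, and this factor is optimal. Among continuous spectra vanishing at infinity, monotonicity along all such feeders characterizes red noise. In both settings, the variance is also a Lipschitz function of the noisy node with respect to the resistance distance, with a constant independent of the network.

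## I. INTRODUCTION

A fluctuating renewable source disturbs a grid more at some connection points than at others. Coletta, Bamieh and Jacquod [1] quantified this for exponentially correlated noise. For identical machines, fast noise ranks the nodes by the diagonal of the Laplacian pseudoinverse $\mathbf L^\dagger$, and slow noise by the diagonal of $(\mathbf L^\dagger)^2$. Tyloo, Pagnier and Jacquod [2] called the highest ranked nodes *key players*, and found that the two rankings differ strongly on the European grid. Measured wind power, moreover, has a turbulent rather than a Lorentzian spectrum [3]. It is thus natural to ask which comparisons between nodes hold regardless of the color of the noise.

Earlier work points to dead ends, but does not settle the question. They are numerically prominent in the rankings of [2] and in studies of basin stability [4]. For frequency fluctuations in lossy trees, monotone patterns were observed in [5] and explained in [6], in a regime where one mode dominates. On the other hand, resonances produce large responses at locations which the topology does not predict [7]. On the rigorous side, the white noise case for identical machines reduces to the additivity of resistance distances across cut nodes [8] and the majority rule for medians [9]. Fiedler's theorem and its refinements place the extrema of the slowest Laplacian mode of a tree at leaves [10]–[13]. These results concern a single mode, whereas colored noise excites all modes with unequal weights.

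We show that the relevant property of the noise is that its spectrum is nonincreasing. For every such spectrum, we prove that a key player of the damping-weighted phase variance is never a cut node. For networks tied to an infinite bus this follows from an exact identity, which dispenses with the uniform inertia to damping ratio of [1], [2]. For islanded networks we keep that assumption, and show that it cannot be dropped. To our knowledge these results are new even for identical machines on a tree with the noise of [1].

Section II fixes the notation and Section III the model. Section IV derives the identity. Section V locates the key players, compares arbitrary pairs of nodes, and states a converse. Section VI concludes. The proof of the converse and the counterexamples are in the Appendix.

## II. MATHEMATICAL NOTATION

Let $\mathcal G$ be a connected graph on a set $\mathcal N$ of $N\ge2$ nodes, with line susceptances $b_{ij}=b_{ji}\geq0$. Node $i$ may also be tied to an infinite bus, with susceptance $k_i\ge0$. We set $L_{ij}=-b_{ij}$ for $i\ne j$ and $L_{ii}=k_i+\sum_{j\neq i}b_{ij}$. The network is *islanded* if all $k_i$ vanish. Otherwise it is *grounded*, and $\mathbf L$ is positive definite. Unit vectors are written $\mathbf e_i$, and $\mathbf X_B$ is the principal submatrix of $\mathbf X$ on a set $B$. The resistance distance is $\Omega_{ij}=(\mathbf e_i-\mathbf e_j)^\top\mathbf L^\dagger(\mathbf e_i-\mathbf e_j)$. It is a metric [8].

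A *branch at $x$* is a connected component of $\mathcal G-x$. It is *free* if $k_i=0$ on it. A *bridge* is a line lying on no cycle of $\mathcal G$.

In the next two definitions the infinite bus, if present, counts as a vertex. A node is a *cut node* if its removal disconnects the network. Equivalently, it has a free branch (grounded case) or at least two branches (islanded case). The network is *radial* if it is a tree. The nodes of a radial network which are not cut nodes are its *dead ends*.

## III. POWER NETWORK MODEL

As in [1], the phase deviations obey the linearized lossless swing equations

$$\mathbf M\ddot{\boldsymbol\varphi}+\mathbf D\dot{\boldsymbol\varphi}+\mathbf L\boldsymbol\varphi=\eta(t)\,\mathbf e_\alpha ,\tag{1}$$

where $\mathbf M$ and $\mathbf D$ are diagonal, with inertias $m_i\ge0$ and dampings $d_i>0$. We write $d(B)=\sum_{i\in B}d_i$.

The injection $\eta$ is centered and stationary, but need not be Gaussian. Its spectral density $S(\omega)=\int\mathbb E[\eta(t)\eta(0)]e^{-\mathrm i\omega t}\mathrm dt$ is assumed bounded. The noise is **red** if $S$ is nonincreasing on $(0,\infty)$ and $S_0:=S(0^+)>0$. This includes white noise, low-pass noise, saturated power laws, and the noise of [1], for which $S=2p^2\tau/(1+\omega^2\tau^2)$.

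The performance measure is the stationary variance

$$\mathcal P_\alpha=\mathbb E\sum_i d_i(\varphi_i-\tilde\varphi)^2 .\tag{2}$$

In a grounded network the reference is the phase of the infinite bus, $\tilde\varphi=0$. In an islanded network it is $\tilde\varphi=\sum_id_i\varphi_i/d(\mathcal N)$. For identical islanded machines, (2) is the phase coherence measure of [1] multiplied by the common damping. A **key player** is a node maximizing $\mathcal P_\alpha$.

For a grounded network, let $\mathbf Z(s)=\mathbf L+s\mathbf D+s^2\mathbf M$ and $\mathbf G=\mathbf Z^{-1}$. Since $\mathbf G$ is symmetric and $\mathbf G^*-\mathbf G=\mathbf G^*(\mathbf Z-\mathbf Z^*)\mathbf G$, the matrix

$$\boldsymbol\rho(\omega):=\frac2\pi\,\mathbf G(\mathrm i\omega)^*\mathbf D\,\mathbf G(\mathrm i\omega)=-\frac{2}{\pi\omega}\operatorname{Im}\mathbf G(\mathrm i\omega)\tag{3}$$

is real, symmetric and positive definite. By Parseval's theorem,

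$$\mathcal P_\alpha=\Sigma_{\alpha\alpha},\qquad \boldsymbol\Sigma=\frac12\int_0^\infty S(\omega)\boldsymbol\rho(\omega)\,\mathrm d\omega .\tag{4}$$

The following assumption is used only where it is explicitly invoked.

**Assumption 1 (Uniform inertia to damping ratio).** $\mathbf M=\beta\mathbf D$ for some $\beta\ge0$.

Let $\mathbf L\mathbf u^{(l)}=\lambda_l\mathbf D\mathbf u^{(l)}$, with $\mathbf D$-orthonormal eigenvectors and $\lambda_1\le\dots\le\lambda_N$. Under Assumption 1 these modes decouple, and for grounded and islanded networks alike

$$\mathcal P_\alpha=\sum_{\lambda_l>0}\big(u^{(l)}_\alpha\big)^2\frac{F(\lambda_l)}{\lambda_l},\qquad F(\lambda)=\frac1\pi\int_0^\infty\frac{\lambda\,S(\omega)\,\mathrm d\omega}{(\lambda-\beta\omega^2)^2+\omega^2}.\tag{5}$$

In the grounded case $\Sigma_{ij}$ is the same sum with $u_i^{(l)}u_j^{(l)}$ in place of the square. For $S\equiv1$ one has $F\equiv1/2$.

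## IV. CLOSED FORM EXPRESSION FOR THE RESPONSE OF A BRANCH

In this section the network is grounded, and $\mathbf M$ and $\mathbf D$ are arbitrary. We start from the Kramers–Kronig relation which, like (3), is classical in linear response theory [14].

**Proposition 1 (Spectral representation).** *The density $\boldsymbol\rho$ is bounded and integrable, $\int_0^\infty\boldsymbol\rho\,\mathrm d\omega=\mathbf L^{-1}$, and*

$$\mathbf G(s)=\int_0^\infty\frac{\omega^2}{\omega^2+s^2}\,\boldsymbol\rho(\omega)\,\mathrm d\omega,\qquad \operatorname{Re}s>0.\tag{6}$$

*Proof.* If $\mathbf Z(s)\mathbf u=0$ with $\mathbf u\ne0$, then $\mathbf u^*\mathbf L\mathbf u+s\,\mathbf u^*\mathbf D\mathbf u+s^2\mathbf u^*\mathbf M\mathbf u=0$, which forces $\operatorname{Re}s<0$. For real $s>0$ we have $0\preceq\mathbf G(s)\preceq\mathbf D^{-1}/s$. Thus $\mathbf G$ is rational, strictly proper, and has no pole in the closed right half-plane. The residue theorem gives

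$$\int_{-\infty}^{\infty}\frac{\mathrm i\omega\,\mathbf G(\mathrm i\omega)}{\omega^2+s^2}\,\mathrm d\omega=\pi\mathbf G(s),$$

which is (6) by (3). Letting $s\downarrow0$ gives the integral of $\boldsymbol\rho$. ∎

Introduce the high-pass matrices $\mathbf H(\kappa)=\int_\kappa^\infty\boldsymbol\rho\,\mathrm d\omega$ for $\kappa>0$. For red noise, $\mu=-\mathrm dS$ is a nonnegative measure on $(0,\infty)$ of mass at most $S_0$, and $S(\omega)=S_0-\mu((0,\omega))$ almost everywhere. Hence

$$\boldsymbol\Sigma=\frac{S_0}2\,\mathbf L^{-1}-\frac12\int\mathbf H(\kappa)\,\mathrm d\mu(\kappa).\tag{7}$$

For the noise of [1], equations (4) and (6) give directly

$$\boldsymbol\Sigma=\frac{S_0}{2}\left[\mathbf L^{-1}-\big(\mathbf L+\mathbf D/\tau+\mathbf M/\tau^2\big)^{-1}\right].\tag{8}$$

A general red spectrum requires control of the sharp cutoff $\mathbf H(\kappa)$, which is sensitive to every resonance. One combination of its entries nevertheless has a fixed sign.

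**Proposition 2 (Branch identity).** *Let $B$ be a branch at $x$. There are a constant $Y_0\geq0$, which vanishes if $B$ is free, and a function $\sigma>0$, such that for every $\kappa>0$*

$$\sum_{v\in B}b_{xv}\big[H_{xx}(\kappa)-H_{vx}(\kappa)\big]=Y_0H_{xx}(\kappa)+\iint_{E_\kappa}\frac{\omega^2\rho_{xx}(\omega)\,\sigma(\nu)}{|\omega^2-\nu^2|}\,\mathrm d\omega\,\mathrm d\nu .\tag{9}$$

*Here $E_\kappa$ is the set of pairs $\omega,\nu>0$ lying on opposite sides of $\kappa$. In particular, the left-hand side is strictly positive.*

*Proof.* Let $\mathbf b=(b_{xv})_{v\in B}$. The rows of $\mathbf Z\mathbf G\mathbf e_x=\mathbf e_x$ indexed by $B$ give $(G_{vx})_{v\in B}=\mathbf Z_B^{-1}\mathbf b\,G_{xx}$. Therefore

$$\sum_{v\in B}b_{xv}\big[G_{xx}(s)-G_{vx}(s)\big]=Y(s)\,G_{xx}(s),\qquad Y(s)=\mathbf b^\top\mathbf 1-\mathbf b^\top\mathbf Z_B(s)^{-1}\mathbf b.\tag{10}$$

The matrix $\mathbf Z_B$ itself describes a grounded network, with a density $\boldsymbol\rho^B$ defined as in (3). Applying Proposition 1 to it, we find

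$$Y(s)=Y_0+\int_0^\infty\frac{s^2}{\nu^2+s^2}\,\sigma(\nu)\,\mathrm d\nu,\qquad \sigma=\mathbf b^\top\boldsymbol\rho^B\mathbf b>0,$$

where $Y_0=Y(0)$. With $\mathbf k=(k_i)_{i\in B}$ we have $\mathbf L_B\mathbf 1=\mathbf b+\mathbf k$, so $Y_0=\mathbf b^\top\mathbf L_B^{-1}\mathbf k$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Thus $Y_0\ge0$, with equality if $B$ is free.

As in finite-energy sum rules [15], we now represent the cutoff by an average over an arc,

$$\langle f\rangle=\frac1\pi\int_{-\pi/2}^{\pi/2}f(\kappa e^{\mathrm i\theta})\,\mathrm d\theta .$$

For functions of $z=s^2$ this is the mean over the circle $|z|=\kappa^2$. For $\omega,\nu\neq\kappa$, the residue theorem gives

$$\Big\langle\frac{\omega^2}{\omega^2+s^2}\Big\rangle=\mathbb 1_{\omega>\kappa},\qquad
\Big\langle\frac{s^2}{(\omega^2+s^2)(\nu^2+s^2)}\Big\rangle=\frac1{2\pi\mathrm i}\oint\frac{\mathrm dz}{(z+\omega^2)(z+\nu^2)}=\frac{\mathbb 1_{E_\kappa}(\omega,\nu)}{|\omega^2-\nu^2|}.$$

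Indeed, the last contour integral vanishes when both poles are inside the circle or both are outside. The first formula and (6) give $\langle\mathbf G\rangle=\mathbf H(\kappa)$. Averaging (10) and using the second formula yields (9).

It remains to justify the exchange of integrals. On the arc,

$$|\omega^2+s^2|=\prod_\pm\big[(\omega\pm\kappa\sin\theta)^2+\kappa^2\cos^2\theta\big]^{1/2}.$$

Since $\boldsymbol\rho$ and $\sigma$ are bounded and integrable, the integrals representing $\mathbf G$ and $Y$ are $O(1+|\log\cos\theta|)$, even with absolute values inside. The square of this bound is integrable in $\theta$, so Fubini's theorem applies. ∎

**Proposition 3 (High-pass response at two nodes).** *For all $\kappa>0$ and all nodes $x\ne v$,*

$$|H_{vv}(\kappa)-H_{xx}(\kappa)|\le\sqrt2\,\Omega_{xv}.\tag{11}$$

*If $x$ and $v$ are joined by a bridge, the left-hand side is strictly less than $\Omega_{xv}$.*

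*Proof.* Put $\mathbf e_\pm=\mathbf e_v\pm\mathbf e_x$ and $\Omega=\Omega_{xv}$. For a bridge, Proposition 2 applied at each end gives $H_{xx}>H_{xv}$ and $H_{vv}>H_{xv}$. Since $\mathbf H\preceq\mathbf L^{-1}$,

$$|H_{vv}-H_{xx}|<(H_{vv}-H_{xv})+(H_{xx}-H_{xv})=\mathbf e_-^\top\mathbf H\mathbf e_-\le\Omega .$$

For a general pair we compare $\mathbf H$ with the real matrix $\mathbf G(\kappa)=\int h\boldsymbol\rho\,\mathrm d\omega$, where $h=\omega^2/(\omega^2+\kappa^2)$. Set

$$r_\pm=\mathbf e_\pm^\top\mathbf G(\kappa)\mathbf e_\pm,\qquad t=\mathbf e_-^\top\mathbf G(\kappa)\mathbf e_+,$$

and note that $r_-\le\Omega$. We have $|\mathbb 1_{\omega>\kappa}-h|=\min(h,1-h)\le\sqrt{h(1-h)}$. The Cauchy–Schwarz inequality therefore gives

$$|H_{vv}-H_{xx}-t|^2\le\int(1-h)\,\mathbf e_-^\top\boldsymbol\rho\,\mathbf e_-\,\mathrm d\omega\int h\,\mathbf e_+^\top\boldsymbol\rho\,\mathbf e_+\,\mathrm d\omega=(\Omega-r_-)\,r_+ .$$

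Let $I=\mathcal N\setminus\{x,v\}$, and let $\mathbf b_x,\mathbf b_v$ list the susceptances from $x$ and $v$ to $I$. The Schur complement of $\mathbf Z(s)$ on $\{x,v\}$ has off-diagonal entry $-c(s)$, with

$$c(s)=b_{xv}+\mathbf b_x^\top\mathbf Z_I(s)^{-1}\mathbf b_v.$$

The matrix $\mathbf L_I^{-1}-\mathbf Z_I(\kappa)^{-1}=\mathbf L_I^{-1}(\kappa\mathbf D_I+\kappa^2\mathbf M_I)\mathbf Z_I(\kappa)^{-1}$ is entrywise nonnegative, so $c(\kappa)\le c(0)$. At $s=0$ the Schur complement is the Kron reduced network, which has nonnegative ties and the same resistance distance [16]. It contains a direct line of susceptance $c(0)$, so $c(0)\le1/\Omega$.

The Schur complement is also the inverse of the $\{x,v\}$ block of $\mathbf G$. This gives $c(\kappa)=(r_+-r_-)/(r_+r_--t^2)$, with a positive denominator. The inequality $\Omega\,c(\kappa)\le1$ rearranges to

$$(\Omega-r_-)\,r_+\le\Omega r_--t^2\le\Omega^2-t^2 .$$

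Hence $|H_{vv}-H_{xx}|\le|t|+\sqrt{\Omega^2-t^2}\le\sqrt2\,\Omega$. ∎

## V. PHASE COHERENCE AND KEY PLAYERS

### A. Grounded networks

**Proposition 4 (Key players of grounded networks).** *Consider a grounded network with arbitrary $m_i\geq0$ and $d_i>0$, under red noise. For every free branch $B$ at a node $x$,*

$$\sum_{v\in B}b_{xv}\,(\mathcal P_v-\mathcal P_x)>0.\tag{12}$$

*Thus no cut node is a key player, or even a local maximum of $\mathcal P$. If $v$ is the only neighbor of $x$ in $B$, then*

$$0<\mathcal P_v-\mathcal P_x<\frac{S_0}{b_{xv}},\tag{13}$$

*and both bounds are optimal. In a radial network, $\mathcal P$ increases strictly along every path leaving the infinite bus, and every key player is a dead end.*

*Proof.* Since $Y_0=0$, equation (10) at $s=0$ gives $\sum_{v\in B}b_{xv}[(\mathbf L^{-1})_{vx}-(\mathbf L^{-1})_{xx}]=0$. Equations (7) and (9) then give $\sum_{v\in B}b_{xv}(\Sigma_{vx}-\Sigma_{xx})\ge0$. Moreover,

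$$\mathcal P_v-\mathcal P_x=2(\Sigma_{vx}-\Sigma_{xx})+(\mathbf e_v-\mathbf e_x)^\top\boldsymbol\Sigma\,(\mathbf e_v-\mathbf e_x),$$

and $\boldsymbol\Sigma$ is positive definite by (4). This proves (12).

If $v$ is the only neighbor, then $xv$ is a bridge, and the indicator vector of $B$ satisfies $\mathbf L\mathbf 1_B=b_{xv}(\mathbf e_v-\mathbf e_x)$. Hence $(\mathbf L^{-1})_{vv}-(\mathbf L^{-1})_{xx}=\Omega_{xv}=1/b_{xv}$. The upper bound in (13) follows from (7) and the bridge case of Proposition 3.

For optimality, take two machines with $k_v=0$ and $b_{xv}=b$, under the noise of [1]. With $z_i=k_i+d_i/\tau+m_i/\tau^2$, equation (8) gives

$$\mathcal P_v-\mathcal P_x=\frac{S_0}2\left[\frac1b-\frac{z_x-z_v}{z_xz_v+b(z_x+z_v)}\right].$$

This tends to $0$ as $z_v\to0$, and to $S_0/b$ as $z_x\to0$. ∎

For white noise of level $S_0$, the increment in (13) is $S_0/(2b_{xv})$. Red noise can nearly erase this increment or nearly double it, but no choice of inertia and damping reverses it.

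### B. Islanded networks

Without an infinite bus there is no preferred outward direction. Its role is taken by the branches holding at most half of the total damping.

**Proposition 5 (Key players of islanded networks).** *Consider an islanded network satisfying Assumption 1, under red noise. Let $B$ be a branch at $x$, and let $a>0$ be the smallest eigenvalue of $\mathbf D_B^{-1}\mathbf L_B$. Then*

$$\max_{v\in B}\mathcal P_v-\mathcal P_x\ \ge\ \frac{F(2a)}{a}\left[\frac1{d(B)}-\frac2{d(\mathcal N)}\right].\tag{14}$$

*Consequently no cut node is a key player, and in a radial network every key player is a dead end.*

*Proof.* We first show that $F$ is nonincreasing. Differentiating (5),

$$F'(\lambda)=\frac1\pi\int_0^\infty S(\omega)\,\frac{\beta^2\omega^4+\omega^2-\lambda^2}{[(\lambda-\beta\omega^2)^2+\omega^2]^2}\,\mathrm d\omega .$$

The fraction integrates to zero, because $F$ is constant for white noise. It changes sign once, from negative to positive, at some $\omega_*$. Replacing $S(\omega)$ by $S(\omega)-S(\omega_*)$ leaves the integral unchanged and makes the integrand nonpositive. Thus $F'\le0$.

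Next we use the Perron vector of the branch, a tool applied to Fiedler vectors in [11]. Since $B$ is connected, there is a vector $\mathbf w$, positive on $B$ and zero elsewhere, with $\mathbf L\mathbf w=a\mathbf D\mathbf w$ on $B$. Normalize it so that $\mathbf q=\mathbf D\mathbf w$ is a probability vector. The vector $\mathbf L\mathbf w$ is supported on $B\cup\{x\}$ and its entries sum to zero, so

$$\mathbf L\mathbf w=a(\mathbf q-\mathbf e_x).$$

Let $c_l=\mathbf q^\top\mathbf u^{(l)}$ be the coefficients of $\mathbf w$ in the eigenbasis. Pairing the last equation with $\mathbf u^{(l)}$ gives $u_x^{(l)}=(1-\lambda_l/a)\,c_l$. With $W=\mathbf w^\top\mathbf D\mathbf w$, we also have

$$\sum_{l\ge2}c_l^2=W-\frac1{d(\mathcal N)},\qquad\sum_{l\ge2}\lambda_lc_l^2=aW,\qquad W\ge\frac1{d(B)},$$

the last by the Cauchy–Schwarz inequality. Jensen's inequality gives $\sum_vq_v(u_v^{(l)})^2\ge c_l^2$. Inserting these facts in (5),

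$$\begin{aligned}\sum_vq_v\mathcal P_v-\mathcal P_x&\ \ge\ \frac1{a^2}\sum_{l\ge2}c_l^2\,(2a-\lambda_l)\,F(\lambda_l)\\&\ \ge\ \frac{F(2a)}{a^2}\sum_{l\ge2}c_l^2\,(2a-\lambda_l)=\frac{F(2a)}a\left[W-\frac2{d(\mathcal N)}\right].\end{aligned}\tag{15}$$

The second step uses $(2a-\lambda)[F(\lambda)-F(2a)]\ge0$. This proves (14). Finally, $F(2a)>0$, and at a cut node the branch with the least damping has $d(B)<d(\mathcal N)/2$. ∎

Proposition 5 covers the phase coherence measure of [1] at every correlation time. Appendix D shows that its conclusion on cut nodes can fail without Assumption 1.

The proof also has a purely graph-theoretic consequence, since (15) only requires $F$ to be nonnegative and nonincreasing. On every connected weighted graph, and for every such $F$, the sum in (5) attains its maximum at a node which is not a cut node. (If $F$ has zeros, apply the argument to $F+\epsilon$ and let $\epsilon\to0$.) Examples are the diagonals of $(\mathbf L^\dagger)^p$ for all real $p\ge1$, and all truncated sums $\sum_{0<\lambda_l\le\Lambda}(u_\alpha^{(l)})^2/\lambda_l$. On trees, this is a counterpart of Fiedler's theorem for any number of modes.

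### C. Arbitrary pairs of nodes

In a grounded network, let $R_\alpha=(\mathbf L^{-1})_{\alpha\alpha}$ be the resistance distance to the infinite bus. In an islanded network, let $R_\alpha=\sum_jd_j\Omega_{\alpha j}/d(\mathcal N)$ be the inverse of the damping-weighted resistance closeness centrality.

**Proposition 6 (Lipschitz bound).** *Consider red noise acting on a grounded network, or on an islanded network satisfying Assumption 1. For all nodes $x,v$,*

$$\Big|\mathcal P_v-\mathcal P_x-\frac{S_0}2(R_v-R_x)\Big|\le\sqrt2\;\frac{S_0}{2}\,\Omega_{xv}.\tag{16}$$

*For a bridge, $\sqrt2$ can be replaced by $1$. For every pair, $|\mathcal P_v-\mathcal P_x|\le\frac{1+\sqrt2}2S_0\,\Omega_{xv}$.*

*Proof.* The grounded case follows from (7) and Proposition 3.

In the islanded case we regularize the Laplacian as in [1], here by adding ties $k_i=\epsilon d_i$. This shifts each $\lambda_l$ by $\epsilon$ and preserves the eigenvectors. The constant mode cancels from differences of (5). Hence $\mathcal P_v-\mathcal P_x$ and $\Omega_{xv}$ converge to their islanded values as $\epsilon\to0$, while

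$$(\mathbf L^{-1})_{vv}-(\mathbf L^{-1})_{xx}\to\sum_{l\ge2}\frac{(u_v^{(l)})^2-(u_x^{(l)})^2}{\lambda_l}=R_v-R_x .$$

The last equality follows from $\Omega_{\alpha j}=\sum_{l\ge2}(u^{(l)}_\alpha-u^{(l)}_j)^2/\lambda_l$ and $\mathbf D$-orthonormality. The final claim follows from the triangle inequality, which gives $|R_v-R_x|\le\Omega_{xv}$. ∎

The Cauchy–Schwarz inequality alone gives $|\sqrt{\mathcal P_v}-\sqrt{\mathcal P_x}|\le\sqrt{S_0\Omega_{xv}/2}$. The bound of Proposition 6 is instead linear in $\Omega_{xv}$, and it does not deteriorate when the variances themselves are large.

### D. The noise must be red

**Proposition 7 (Characterization of red noise).** *Let $S\not\equiv0$ be a continuous spectral density tending to zero at infinity. The following are equivalent.*

1. *The noise is red.*
2. *In every grounded radial network, $\mathcal P$ is nondecreasing along paths leaving the infinite bus.*
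3. *In every islanded network satisfying Assumption 1, each branch $B$ at a node $x$ with $d(B)\le d(\mathcal N)/2$ contains a node $v$ with $\mathcal P_v\ge\mathcal P_x$.*

Propositions 4 and 5 show that 1 implies 2 and 3. The converses are proved in Appendix B.

## VI. CONCLUSION

Node rankings depend on the color of the noise, but part of them is fixed by the topology. Under red noise, the search for the key players of (2) can omit all cut nodes. No knowledge of the correlation time is needed, and in grounded networks no knowledge of inertia or damping either. Islanded networks require a further hypothesis, such as Assumption 1.

These statements concern the linearized lossless model and the damping weights in (2). We have not determined the best constant in (16) for meshed networks. It is at most $\sqrt2$ and, by Appendix C, strictly greater than $1$.

## VII. APPENDIX

### A. Two limiting procedures

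*Weak damping.* Fix $\mathbf L$, $\mathbf D$ and their modes. Consider the network with matrices $\beta\mathbf L$, $\mathbf D$ and $\mathbf M=\beta\mathbf D$. The kernel defining $F(\beta\lambda)$ in (5) has mass $1/2$, and is bounded by $\lambda/[\pi\beta(\lambda-\omega^2)^2]$. It therefore concentrates at $\omega=\sqrt\lambda$ as $\beta\to\infty$. If $S$ is continuous at the points $\sqrt{\lambda_l}$, then

$$\beta\,\Sigma_{ij}\longrightarrow\frac12\sum_{\lambda_l>0}u_i^{(l)}u_j^{(l)}\,\frac{S(\sqrt{\lambda_l})}{\lambda_l}.\tag{17}$$

In the islanded case the same limit, with $i=j=\alpha$, holds for $\beta\mathcal P_\alpha$.

*Inserting a node.* Suppose that $S$ tends to zero at infinity, and that $\Sigma_{xy}<\Sigma_{xx}$ for a line $xy$ of a grounded network. Subdivide this line by a node $v$ with $m_v=0$, $b_{xv}=b_{xy}/t$ and $b_{vy}=b_{xy}/(1-t)$, where $0<t<1$.

At $d_v=0$, eliminating $v$ restores the original network. It also turns the injection $\mathbf e_v$ into $\mathbf f=(1-t)\mathbf e_x+t\mathbf e_y$. As $d_v\to0$, the densities (3) converge uniformly on bounded intervals. The frequencies above $\kappa$ contribute at most $\frac12(\mathbf L^{-1})_{\alpha\alpha}\sup_{\omega>\kappa}S(\omega)$ to $\mathcal P_\alpha$, uniformly in $d_v$. Hence

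$$\mathcal P_v-\mathcal P_x\longrightarrow\mathbf f^\top\boldsymbol\Sigma\mathbf f-\Sigma_{xx}=2t(\Sigma_{xy}-\Sigma_{xx})+O(t^2).$$

Choosing first $t$ and then $d_v$ small gives $\mathcal P_v<\mathcal P_x$.

### B. Proof of the converses in Proposition 7

Suppose that $S(\omega_1)<S(\omega_2)$ for some $0<\omega_1<\omega_2$.

*Statement 2 fails.* Take two machines $x,y$ with $k_x=d_x=1$, $k_y=0$ and $b_{xy}=d_y=\epsilon$. The matrix $\mathbf D^{-1}\mathbf L$ has trace $2+\epsilon$ and determinant $1$. By choosing $\epsilon>0$ and rescaling $\mathbf L$, we can arrange that $\lambda_l=\omega_l^2$ for $l=1,2$.

The two numbers $g_l=u^{(l)}_x(u^{(l)}_y-u^{(l)}_x)/\lambda_l$ sum to $(\mathbf L^{-1})_{xy}-(\mathbf L^{-1})_{xx}=0$. The first mode can be taken positive, and its equation at $y$ then gives $u_y^{(1)}>u^{(1)}_x$. Thus $g_1>0$. By (17),

$$\beta(\Sigma_{xy}-\Sigma_{xx})\to\tfrac12g_1\,[S(\omega_1)-S(\omega_2)]<0.$$

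Fixing a large $\beta$ and inserting a node gives a radial network violating statement 2.

*Statement 3 fails.* For $0<\epsilon<1$, take the islanded path $1-2-3$ with

$$(d_1,d_2,d_3)=(1,\,1-\epsilon,\,\epsilon),\qquad b_{12}=\frac{1-\epsilon}{2-\epsilon},\qquad b_{23}=\epsilon(1-\epsilon).$$

Its nonzero eigenvalues are $1\pm\sqrt{\epsilon/(2-\epsilon)}$. By choosing $\epsilon$ and rescaling $\mathbf L$, we can arrange that $\lambda_2=\omega_1^2$ and $\lambda_3=\omega_2^2$.

The branch $B=\{1\}$ at $x=2$ holds exactly half of the damping. Here the first line of (15) is an equality, and the two weights $c_l^2(2a-\lambda_l)$ sum to zero. An eigenvector of a path cannot vanish at an end, so $c_l=u_1^{(l)}\neq0$. Since $\lambda_2<\lambda_3$, the weight with $l=2$ is positive. By (17), $\beta(\mathcal P_1-\mathcal P_2)$ tends to a positive multiple of $S(\omega_1)-S(\omega_2)$, which is negative. ∎

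### C. Monotonicity can fail inside a loop

Take a triangle on nodes $x,y,z$ with unit susceptances, a single tie $k_x=1$, and dampings $(5,\frac72,\frac{11}4)$. The vector $\mathbf u=(1,2,-4)^\top$ satisfies $\mathbf L\mathbf u=\mathbf D\mathbf u$ and $\mathbf u^\top\mathbf D\mathbf u=63$. The singular matrix $\mathbf D-\mathbf L$ has a positive definite leading $2\times2$ block, so $\lambda_2<\lambda_3=1$.

Let $S$ be the indicator of $|\omega|\le\kappa$, with $\lambda_2<\kappa^2<1$. This noise is red. Since $\mathbf L^{-1}\mathbf e_x=\mathbf 1$, equation (17) gives $\beta(\Sigma_{xy}-\Sigma_{xx})\to-1/126$. For large $\beta$, inserting a node $v$ on the line $xy$ therefore produces $\mathcal P_v<\mathcal P_x$, although $x$ separates $v$ from the infinite bus.

Thus individual terms of (12) can be negative. Since $R_v-R_x=\Omega_{xv}$ here, the constant $\sqrt2$ in (16) cannot in general be replaced by $1$.

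### D. Assumption 1 cannot be dropped for islanded networks

Take the islanded path $1-2-3$ with unit susceptances, dampings $(3,1,1)$, inertias $(0,0,10)$ and $S\equiv1$. The transfer functions from $\eta$ to the phase differences have the common denominator $\Delta=5+20s+73s^2+30s^3$, and the following numerators.

| $\alpha$ | $\varphi_1-\varphi_2$ | $\varphi_2-\varphi_3$ |
|---|---|---|
| 1 | $2+11s+10s^2$ | $1+10s$ |
| 2 | $-3-3s-30s^2$ | $1+13s+30s^2$ |
| 3 | $-3$ | $-4-3s$ |

The squared $\mathcal H_2$ norm of $(n_0+n_1s+n_2s^2)/\Delta$ is

$$\frac1{1310}\Big(\frac{73}{10}n_0^2+\frac12n_1^2+\frac13n_2^2-n_0n_2\Big).$$

The sum in (2) equals $\frac15[3(\varphi_1-\varphi_2)^2+(\varphi_2-\varphi_3)^2+3(\varphi_1-\varphi_3)^2]$. Therefore

$$(\mathcal P_1,\mathcal P_2,\mathcal P_3)=\tfrac1{1310}\,(247,\ 288,\ 281),$$

and the unique key player is the cut node.
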